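# Selecting Chromosomes for Polygenic Traits: A One-Step Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

In *genomic block selection*, one copy of each genomic block is chosen so that the sum of the chosen polygenic scores has minimum loss. Zuk (WABI 2026) showed that the decision problem for the stabilizing loss is NP-complete already for one trait and two copies. His proof invokes the hardness of Partition, which is the zero-loss case of the same problem in different notation. We give a short proof whose only imported result is Cook's theorem. The score of a selection is a difference of two numerals: the digits of the first count the true literals in each clause of a formula, and the digits of the second are arbitrary but nonzero. Correctness is the uniqueness of positional notation. The clause digits come from the classical reduction to Subset Sum, but its variable digits and consistency argument disappear, as do all intermediate problems. The same instance gives Zuk's hardness result for the all-pass loss with two or more traits, even for independent residuals of equal variance. We also include the standard dynamic program for integer scores and a fixed number of traits, which shows that the hardness is weak.

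**2012 ACM Subject Classification** Theory of computation → Problems, reductions and completeness; Applied computing → Computational genomics

**Keywords and phrases** genomic block selection, NP-completeness, satisfiability, number partitioning, pseudo-polynomial algorithms

## 1 Introduction

Chromosome substitution in crops and chromosome transfer in yeast allow a genome to be assembled from several donors. If polygenic scores add across chromosomes, designing such a genome amounts to choosing one score vector from each of $M$ lists of length $C$ so as to minimize a loss of their sum. Zuk [13] formulated this problem and determined its complexity. His main theorem [13, Theorem 3] is NP-completeness for the stabilizing (squared) loss with one trait and two copies. It is accompanied by NP-hardness for the all-pass loss [13, Theorem 4] and a pseudo-polynomial algorithm for a fixed number of traits [13, Proposition 5].

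Both hardness proofs in [13] start from Partition. This step is short because Partition is itself the question of whether a one-trait, two-copy instance has a selection of score zero (Remark 5). The combinatorial work thus lies in the cited hardness of Partition. Karp [7] reaches it from satisfiability through graph coloring, exact cover and Subset Sum. The usual textbook route reduces 3-SAT to Subset Sum, with one digit per variable and one per clause [12], and then adds two balancing numbers; see [11] for a recent treatment of both steps.

Here we consider two questions:

1. Can the theorem be proved in a few lines without assuming the hardness of any numerical problem?
2. Which parts of the classical argument does block selection need?

We answer the first with a single reduction from satisfiability, with clauses of any length, which serves both losses (Section 3.1). For the second, we find that only the clause digits are needed (Section 3.2). The variable digits force a subset to contain exactly one of the two literals of each variable, and a block with two copies already does this by definition.

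The remaining ingredients are not ours. Clause digits with slack appear in [12], and merging several integer equations into one goes back to Mathews [10] (see also [1]). Sums formed by choosing from pairs occur, for example, in subset-sum games [4]. The use of two opposed traits for the all-pass loss is due to Zuk [13], and the dynamic program follows Bellman [2, 8]. Our contribution is the shortened argument.

## 2 The Chromosomal Selection Problem

### 2.1 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\Phi$ for the standard Gaussian distribution function. It is strictly increasing and satisfies $\Phi(-u)=1-\Phi(u)$. Numerical inputs are rational and written in binary.

**Satisfiability.** A *literal* is a Boolean variable $z_i$ or its negation $\neg z_i$, and a *clause* is a set of literals. Given clauses $A_1,\dots,A_m$ over $z_1,\dots,z_n$, the problem SAT asks whether some truth assignment makes at least one literal of every clause true. Cook's theorem [3, 7] states that SAT is NP-complete. We use no other hardness result.

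### 2.2 Selections and Losses

We follow the notation of [13]. There are $M$ blocks, $C$ copies of each block and $T$ traits. Copy $j$ of block $i$ has score vector $\boldsymbol X_{ij\bullet}=(X_{ij1},\dots,X_{ijT})$. A *selection* $\mathbf c\in[C]^M$ has score $\boldsymbol X_{\mathbf c}=\sum_{i=1}^M \boldsymbol X_{ic_i\bullet}$.

▶ **Problem 1** ([13]). *For a score tensor $\boldsymbol X$ and a loss $\mathcal L:\mathbb R^T\to\mathbb R$, compute a selection that minimizes $\mathcal L(\boldsymbol X_{\mathbf c})$. The decision version also receives a number $\tau$, and asks whether some selection has $\mathcal L(\boldsymbol X_{\mathbf c})\le\tau$.*

**Stabilizing loss.** For weights $w_k>0$, this loss is $\mathcal L(\mathbf x)=\sum_{k=1}^T w_kx_k^2$.

**All-pass loss.** Let $\boldsymbol\theta\in\mathbb R^T$ be a vector of thresholds and let $\boldsymbol\varepsilon\sim N(\mathbf 0_T,\Sigma)$ be the vector of residuals. Trait $k$ passes when $x_k+\varepsilon_k\ge\theta_k$, and the loss is minus the probability that all traits pass. If $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_T^2)$ with all $\sigma_k>0$, the residuals are independent, so

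$$\mathcal L(\mathbf x)=-\prod_{k=1}^T\Phi\Big(\frac{x_k-\theta_k}{\sigma_k}\Big). \tag{1}$$

## 3 Algorithms and Complexity

We prove the complexity results in Section 3.1, and compare the reduction with the earlier routes in Section 3.2.

### 3.1 Computational Complexity

▶ **Theorem 2** ([13, Theorem 3]). *For the stabilizing loss, the decision version of Problem 1 is NP-complete. This holds even with $T=1$, $C=2$, integer scores and $\tau=0$.*

**Proof.**

**NP-membership.** A selection is a certificate, since its loss can be computed exactly in polynomial time.

**NP-hardness.** Take a SAT instance $A_1,\dots,A_m$. Let $d\ge1$ be the largest clause size and put $B=d+1$. Give each literal $\ell$ the score

$$\omega(\ell)=\sum_{r:\ \ell\in A_r}B^{r-1}.$$

Writing a block as the pair of scores of its two copies, create

- for each variable $z_i$, the block $\big(\omega(z_i),\ \omega(\neg z_i)\big)$;
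- for each clause $A_r$, one block $(-B^{r-1},-B^{r-1})$ and $d-1$ blocks $(0,-B^{r-1})$.

There are $n+dm$ blocks, with scores below $B^m$ in absolute value, so the construction takes polynomial time.

A choice of copies in the variable blocks is a truth assignment, in which the chosen literals are the true ones. Let $t_r\in\{0,\dots,d\}$ be the number of true literals in $A_r$. The blocks of clause $A_r$ contribute $-s_rB^{r-1}$, where $s_r$ can be chosen freely in $\{1,\dots,d\}$. Hence

$$\boldsymbol X_{\mathbf c}=\sum_{r=1}^m t_rB^{r-1}-\sum_{r=1}^m s_rB^{r-1}. \tag{2}$$

Both sums are base-$B$ expansions, so $\boldsymbol X_{\mathbf c}=0$ exactly when $s_r=t_r$ for every $r$. Such $s_r$ can be chosen exactly when every $t_r\ge1$, that is, when the assignment satisfies the formula. Therefore some selection has $w_1\boldsymbol X_{\mathbf c}^2\le0$ if and only if the formula is satisfiable. ◀

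For example, the clauses $\{z_1,z_2\}$, $\{\neg z_1,z_2,z_3\}$, $\{\neg z_2,\neg z_3\}$ give $B=4$ and the variable blocks $(1,4)$, $(5,16)$, $(4,16)$. The satisfying choice $z_1,z_2,\neg z_3$ scores $22=(112)_4$, which the clause blocks can cancel. The choice $z_1,z_2,z_3$ scores $10=(022)_4$, and its zero digit marks the violated third clause.

Duplicating copies and appending traits with zero scores extends Theorem 2 to every fixed $C\ge2$ and $T\ge1$. The same instance also handles the all-pass loss.

▶ **Theorem 3** (cf. [13, Theorem 4]). *For the all-pass loss, Problem 1 is NP-hard for $C=2$ and every fixed $T\ge2$. This holds even for any fixed rational thresholds $\boldsymbol\theta$ and any fixed covariance $\Sigma=\sigma^2\mathbf I_T$ with $\sigma>0$. For every diagonal covariance with positive variances, the loss factorizes as in eq. (1), and can be evaluated to additive error $2^{-p}$ in time polynomial in $p$ and the input length.*

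**Proof.** In the instance above, replace each score $a$ by $(a,-a,0,\dots,0)\in\mathbb Z^T$, and then add $\boldsymbol\theta$ to both copies of the first block. A selection whose score was $x$ now has score $\boldsymbol\theta+(x,-x,0,\dots,0)$. By eq. (1), its loss is

$$-2^{2-T}\,\Phi(x/\sigma)\big(1-\Phi(x/\sigma)\big)=-2^{-T}+2^{2-T}\Big(\Phi(x/\sigma)-\tfrac12\Big)^2 .$$

This is at least $-2^{-T}$, with equality exactly at $x=0$. Thus the formula is satisfiable if and only if an optimal selection has $x=0$, which can be checked by integer addition. The routine numerical evaluation of eq. (1) is given in Appendix A.2. ◀

The scores in these instances are exponentially large. The next result shows that, for a fixed number of traits, small integer scores make the problem easy.

▶ **Proposition 4** (Weak hardness; cf. [13, Proposition 5]). *Let $T$ be fixed, let the scores be integers, and put*

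$$R_k=\sum_{i=1}^M\big(\max_jX_{ijk}-\min_jX_{ijk}\big),\qquad R=\max(1,R_1,\dots,R_T).$$

*For any loss evaluable in $O(T)$ time, an optimal selection can be found in $O(MCR^T)$ time and $O(R^T)$ working space, with arithmetic and comparisons counted at unit cost. In particular, the time is polynomial when the scores are polynomially bounded integers.*

The proof is in Appendix A.1.

### 3.2 Comparison with Earlier Proofs

We first explain why a comparison of complete proofs has to include the hardness of Partition. That problem asks whether given positive integers can be split into two parts of equal sum, or equivalently given signs so that they sum to zero.

▶ **Remark 5** (Partition is the zero-loss case). Integers $a_1,\dots,a_M$ can be split evenly exactly when the blocks $(a_i,-a_i)$ admit a selection of score zero. The stabilizing loss is then the familiar Ising energy of number partitioning [9, Section 2.1].

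Conversely, given integer blocks $(a_i,b_i)$, put $E=\sum_i(a_i+b_i)$. As $\mathbf c$ varies, $2\boldsymbol X_{\mathbf c}$ takes exactly the values $E+\sum_i\pm|a_i-b_i|$. Reversing all signs preserves a zero sum. Hence score zero is attainable exactly when the nonzero numbers among $|E|,|a_1-b_1|,\dots,|a_M-b_M|$ can be split evenly.

To assume that Partition is NP-hard is therefore to assume the hardness part of Theorem 2, up to a change of notation. In the other direction, our proof of Theorem 2 also proves that Partition is NP-hard.

**Table 1** Routes from Cook's theorem to Theorem 2. In the first two rows the final reduction is that of [13].

| Route | Intermediate problems | Reductions |
|---|---|---|
| Karp [7], then [13] | 3-SAT, Chromatic Number, Exact Cover, Subset Sum, Partition | 6 |
| Textbook [11, 12], then [13] | 3-SAT, Subset Sum, Partition | 4 |
| Section 3.1 | none | 1 |

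Table 1 lists the routes. Counting reductions is not enough, since any chain can be composed into one map. However, our one reduction is also a proper part of the single step from 3-SAT to Subset Sum in [12], with the slack subtracted instead of added. Three things are saved relative to the textbook route.

**(i) Variable digits.** The Subset Sum instance has numbers of $n+m$ digits, and its proof must show that a solution contains exactly one literal of each variable. Our numbers have $m$ digits, and every selection defines an assignment. Both directions of the reduction are read from eq. (2).

**(ii) Balancing numbers.** Passing from Subset Sum to Partition requires two further numbers and an argument that they lie on opposite sides. Here a constant offset is simply a block with two equal copies.

**(iii) Preprocessing of the formula.** Clauses of any size are accepted as given.

One could obtain (ii) and (iii) within the textbook route, by allowing more slack and encoding Subset Sum directly as a selection problem. That shortened route would still contain the work in (i). Starting from Exact Cover [7] or from 1-in-3-SAT (as in the reduction recalled in [5]) removes the slack, but those problems need hardness proofs of their own [6].

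## 4 Discussion

We have derived the NP-completeness of block selection with the stabilizing loss from Cook's theorem through one identity, eq. (2). The proof is short because choosing a copy of a block and choosing the value of a variable are the same operation. The route through Subset Sum discards this structure and then rebuilds it with extra digits.

Our claim of simplicity concerns complete proofs from a common starting point. For a reader who grants the hardness of Partition, the known encoding in the first paragraph of Remark 5 takes one line, and we do not shorten it. We know of no shorter proof from Cook's theorem, though the reduction is close enough to the classical one that it may be folklore for multiple-choice variants of Subset Sum.

Finally, these are worst-case results that rely on scores with many significant digits. They are consistent with the good performance of local search on simulated polygenic scores reported in [13].

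## A Algorithmic Details

Neither hardness proof depends on this appendix.

### A.1 Proof of the pseudo-polynomial bound

We use the reachable-sums recursion of [2, 13], with the usual back-pointers [8] to recover a selection.

**Proof of Proposition 4.** Put $\mathbf b=\sum_i\boldsymbol X_{i1\bullet}$ and $\mathbf y_{ij}=\boldsymbol X_{ij\bullet}-\boldsymbol X_{i1\bullet}$, so that $\boldsymbol X_{\mathbf c}=\mathbf b+\sum_i\mathbf y_{ic_i}$. Define

$$S_0=\{\mathbf 0_T\},\qquad S_i=\{\mathbf v+\mathbf y_{ij}:\ \mathbf v\in S_{i-1},\ j\in[C]\}.$$

The attainable scores form the set $\mathbf b+S_M$. Since $\mathbf y_{i1}=\mathbf 0_T$, we have $S_0\subseteq\dots\subseteq S_M$. All these sets therefore lie in the box with sides $[\sum_i\min_jy_{ijk},\ \sum_i\max_jy_{ijk}]$ for $k\in[T]$. This box has $\prod_k(R_k+1)=O(R^T)$ integer points.

Keep one array indexed by these points, with only $\mathbf 0_T$ marked at the start (round 0). In round $i=1,\dots,M$, scan the points $\mathbf v$ marked in earlier rounds. For each $j\in[C]$, if $\mathbf v+\mathbf y_{ij}$ is unmarked, mark it with the label $(i,j)$. By induction, the marked set after round $i$ is $S_i$. Each round costs $O(CR^T)$.

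A final scan finds a point $\mathbf v\in S_M$ minimizing $\mathcal L(\mathbf b+\mathbf v)$. Start with $\mathbf c=(1,\dots,1)$. While $\mathbf v\ne\mathbf 0_T$, read its label $(i,j)$, set $c_i=j$, and replace $\mathbf v$ by $\mathbf v-\mathbf y_{ij}$. The new point was marked before round $i$, so no block is set twice and the loop ends within $M$ steps. Untouched blocks contribute $\mathbf y_{i1}=\mathbf 0_T$. Hence $\sum_i\mathbf y_{ic_i}$ is the minimizing point, and $\mathbf c$ is optimal. ◀

### A.2 Evaluating the all-pass loss

We prove the evaluation claim of Theorem 3. Let $q\ge2$ be an integer. Each argument of $\Phi$ in eq. (1) can be approximated within $2^{-q}$ by a rational $u$ in polynomial time. Since $\Phi$ is 1-Lipschitz, this changes the factor by at most $2^{-q}$.

If $|u|>q$, the Gaussian tail bound puts $\Phi(u)$ within $e^{-q^2/2}\le2^{-q}$ of $0$ or $1$, according to the sign of $u$.

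If $|u|\le q$, use $\Phi(u)=\frac12+(2\pi)^{-1/2}\int_0^ue^{-t^2/2}\,dt$ and replace the integrand by $\sum_{r<N}(-t^2/2)^r/r!$ with $N=3q^2$. By Taylor's theorem and $N!\ge(N/e)^N$, the pointwise error is at most

$$\frac{(q^2/2)^N}{N!}\le\Big(\frac e6\Big)^N\le2^{-N}.$$

The integral thus changes by at most $q2^{-N}\le2^{-q}$. The polynomial can be integrated exactly, and $(2\pi)^{-1/2}$ computed to $q$ bits, in polynomial time.

Each factor is now known within $O(2^{-q})$. After clipping the approximations to $[0,1]$, their product has error $O(T2^{-q})$. Taking $q=p+\lceil\log_2T\rceil+O(1)$ gives the required accuracy. ◀
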